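\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Size}{Size}

\begin{document}

\title[Simplicity bubbles that survive every sample]{Simplicity Bubbles That Survive Every Sample:\\ A Helly Theorem for Algorithmic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simplicity bubble occurs when the available data have a simple model and the total dataset has only complex ones. We ask how deep a bubble can be if it occurs for \emph{every} choice of available data. Suppose that any $s$ points of a dataset are fitted exactly by a model of prefix complexity at most $k$, and put $N_k=2^{k-\K(k)}$. We prove that, for $s\ge 2k$, the worst-case complexity of the simplest model of the whole dataset is $k+\Theta(N_k/s)\pm\OO(1)$. For $2\le s\le k-4\log k$ it is doubly exponential, and the global model can be unpredictable from every sample. For $s\ge k^2$, the smallest such dataset with no model of complexity at most $m\ge k$, when one exists, has $s^{\Theta(m/\log(N_k/m))}$ points. As a consequence, samples of size $\Theta(N_k/d)$ are necessary and sufficient to certify that the global model lies in a complexity cage of $k+d$ bits.
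\end{abstract}

\maketitle

\section{Introduction}

A simple model that fits one sample may be an accident. The usual precaution is to draw other samples, as in cross-validation, and see whether they too have simple models. If all of them do, it is tempting to conclude that the whole dataset has one.

Abrah\~ao, Zenil, Porto, Winter, Wehmuth and D'Ottaviano \cite{Abrahao} showed that one sample, however large, does not justify this conclusion. For each learning algorithm they construct a \emph{deceiver}: an available dataset $\D_a$, of Busy Beaver size, on which the algorithm finds a simple optimal model that fails once fresh data are added. They call this a \emph{simplicity bubble}. They ask whether much smaller deceivers exist and what happens when the learner uses true randomness. They also propose \emph{complexity caging}, a bound on the complexity of the global model, as a remedy.

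In their construction the adversary decides which points are available. In this article we take that power away. Can a dataset produce a bubble on \emph{every} sample of $s$ points, so that no way of sampling or selecting the data avoids it? If so, how deep can the bubble be? This is a question of Helly type, with ``fitted by a short program'' in place of ``having a common point''. We study it with exact fit as the optimality criterion.

Formally, call a dataset \emph{$(k,s)$-simple} if any $s$ of its points are fitted by a model of complexity at most $k$. Let $\Delta(k,s)$ be the supremum, over such datasets, of the complexity of the simplest model that fits all the points. Write $N_k=2^{k-\K(k)}$; up to a constant factor, this is the number of models of complexity at most $k$. Our main result, Theorem~\ref{thmDepth}, gives
\begin{equation}\label{eqMain}
\Delta(k,s)=k+\Theta\!\left(\frac{N_k}{s}\right)\pm\OO(1)\qquad\text{for all } s\ge 2k.
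\end{equation}
For example, every $2^{k/2}$ points may have a $k$-bit model while the whole dataset needs $2^{k/2-\OO(\log k)}$ bits. The estimate is sharp in the \emph{excess} over $k$, down to an excess of constant size, which is the scale of complexity caging.

Two further theorems complete the picture. Theorem~\ref{thmSmall} shows that
\[
\log\log\Delta(k,s)=k-\K(k)-s\pm\OO(\log s)\qquad\text{for } 2\le s\le k-4\log k.
\]
In this range the global model can be unpredictable from every sample, which is impossible for $s\ge k$. Theorem~\ref{thmSize} determines, up to a constant factor in the exponent, how many points a bubble of given depth needs when $s\ge k^2$. For instance, with $s=k^2$, polynomially many points suffice to force a global complexity of $100k$.

The upper bound in \eqref{eqMain} comes from a majority vote of simple models, chosen so that the whole committee costs little more to describe than one member. The lower bound uses datasets in which any $s$ labels are explained by a single input feature. Assigning global models to these datasets colours a generalised Kneser graph, and we count the colours by combining a topological bound with a measure bound.

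Section~\ref{secBackground} reviews related work and the results we use. Section~\ref{secDefinitions} gives the definitions, and Section~\ref{secResults} proves the three theorems. Section~\ref{secDiscussion} draws the consequences for complexity caging and states what is left open.

\section{Background}\label{secBackground}

\subsection{Local and global consistency in learning}

For classes $\mathcal C$ and $\HH$, consider the least $s$ such that a dataset is consistent with $\HH$ whenever any $s$ of its points are consistent with $\mathcal C$. This is the \emph{strong consistency dimension} \cite{Balcazar}, or \emph{dual Helly number}, and it grew out of the certificates of \cite{Hellerstein}. Together with the Littlestone dimension, it governs how many mistakes are needed to learn $\mathcal C$ with hypotheses from $\HH$ \cite{Chase,Hanneke}. Hanneke, Livni and Moran \cite{Hanneke} also show that a near-optimal mistake bound is achieved by majority votes whose size is proportional to the dual VC dimension. For $k$-bit models that dimension is of order $N_k$. In this language, we compute the dual Helly number when both classes are levels of algorithmic complexity. Our lower bounds therefore hold against every effective representation of hypotheses.

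The closest quantitative work we know concerns memory in prediction with $n$ experts. Woodruff, Zhang and Zhou \cite{Woodruff} analyse a deterministic learner that votes within successive pools of experts. They show that its trade-off between memory and mistakes, an inverse proportion like that in \eqref{eqMain}, is optimal up to polylogarithmic factors. Our committees refine the idea of pools. Our bounds differ in two ways. They charge only for the model, leaving memory unrestricted, and they lose no logarithmic factor, even in the excess over the $\log n$ bits needed to name one expert.

Within algorithmic information theory, Muchnik and Vereshchagin \cite{Muchnik} studied the shortest program that fits two points. Epstein \cite{Epstein} bounded the shortest program that fits a dataset in terms of the sum of the conditional complexities of its labels. That sum grows with the dataset, whereas $\Delta(k,s)$ bounds datasets of all sizes.

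\subsection{Algorithmic information and intersecting families}

We write $\K$ for prefix complexity and use its standard properties \cite{SUV}. Among them is the coding theorem: a nonnegative lower semicomputable function $f$ with $\sum_x f(x)<\infty$ satisfies $f(x)=\OO(2^{-\K(x)})$. Logarithms are binary and $[n]=\{1,\dots,n\}$. Implied constants depend only on the universal machine and the coding of models. Throughout, $k$ is an integer larger than such a constant.

We need two classical theorems about sets.

\begin{theorem}[Lov\'asz \cite{Lovasz}]\label{thmLovasz}
Let $a\ge 2t\ge2$. A colouring of the $t$-element subsets of an $a$-element set in which disjoint subsets get different colours uses at least $a-2t+2$ colours.
\end{theorem}

\begin{theorem}[Frankl's random walk bound \cite{Frankl,FranklTokushige}]\label{thmFrankl}
Let $\mathcal A$ be a family of subsets of $[n]$ in which any two members, not necessarily distinct, share at least $r$ elements. Let $R$ contain each element of $[n]$ independently with probability $p<1/2$. Then $\Pr[R\in\mathcal A]\le (p/(1-p))^r$.
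\end{theorem}

\section{Deceivability under every choice of available data}\label{secDefinitions}

\subsection{Datasets, models, and optimality}

As in \cite{Abrahao}, models are partial computable functions. We identify a \emph{model} $\M$ with its code in a fixed acceptable numbering of the partial computable functions on binary strings. A \emph{dataset} $\D$ is a finite set of \emph{points} $(x,y)$, where $x$ and $y$ are strings and the inputs $x$ are distinct. Its size $|\D|$ is the number of points.

\begin{definition}[Model complexity of a dataset]
A model $\M$ \emph{fits} $\D$ if $\M(x)$ halts with output $y$ for every $(x,y)\in\D$. We put
\[
\kappa(\D)=\min\{\K(\M):\M\text{ fits }\D\}.
\]
\end{definition}

We take ``optimal on $\D$'' to mean ``fits $\D$''. For numerical labels, this says that the mean squared error is zero. Following \cite{Abrahao}, a sample $\D_a\subseteq\D$ is then a \emph{deceiver} for a learner if the model returned on $\D_a$ fits $\D_a$ and does not fit $\D$.

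\subsection{Locally simple datasets}

\begin{definition}[Depth and size of a bubble]
A dataset $\D$ is \emph{$(k,s)$-simple} if $\kappa(\D_a)\le k$ for every $\D_a\subseteq\D$ with $|\D_a|\le s$. For positive integers $s$ and $m$, let
\begin{align*}
\Delta(k,s)&=\sup\{\kappa(\D):\D\text{ is $(k,s)$-simple}\},\\
\Size(k,s,m)&=\min\{|\D|:\D\text{ is $(k,s)$-simple and }\kappa(\D)>m\}.
\end{align*}
\end{definition}

Suppose that $\D$ is $(k,s)$-simple and $\kappa(\D)>k$. Then every sample of at most $s$ points deceives the ideal learner that returns a simplest fitting model. The same holds for any learner, computable or not, whose models fit these samples and have complexity below $\kappa(\D)$.

The function $\Delta(k,s)$ is nonincreasing in $s$. Also $\Delta(k,1)=\infty$, since a single point with a one-bit label is fitted by a constant model. All our lower bounds use one-bit labels, and their local models are total.

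\section{The depth of a bubble that survives every sample}\label{secResults}

Let $\HH_k$ be the set of models of complexity at most $k$. We begin by counting them. Note that a shortest program for $k$ determines both $k$ and $N_k$.

\begin{lemma}\label{lemCount}
There is a constant $c\in\mathbb N$ such that the powers of two $n_-=2^{-c}N_k$ and $n_+=2^{c}N_k$ have the following properties.
\begin{enumerate}
\item $|\HH_k|\le n_+$, and $|\HH_{k+d}|\le 2^{d+2\log(|d|+1)+\OO(1)}N_k$ for every integer $d\ge-k$.
\item For each $i\in[n_-]$, the set $\HH_k$ contains a total model $\pi_i$ that returns the $i$-th bit of its input (and $0$ if there is none).
\item $2^k/k^2\le n_-\le n_+\le 2^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $j\mapsto 2^{-j}|\HH_j|$ is lower semicomputable, and its sum is $2\sum_\M2^{-\K(\M)}\le2$. The coding theorem gives the standard bound $|\HH_j|=\OO(2^{j-\K(j)})$. Together with $\K(k)\le\K(k+d)+2\log(|d|+1)+\OO(1)$, this proves (1).

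To describe $\pi_i$, give shortest programs for $k$ and $c$, and then $i$ in $\log n_-$ bits. This takes $k-c+\K(c)+\OO(1)$ bits, which is at most $k$ for large $c$. Finally, (3) holds because $c+1\le\K(k)\le2\log k-c$ for large $k$.
\end{proof}

Given $k$, enumerate $\HH_k$ without repetition as $\M_1,\M_2,\dots$. Indices in $[n_+]$ that are never used stand for nowhere defined functions. The \emph{support} of a point $z=(x,y)$ is
\[
S_z=\{i\in[n_+]:\M_i(x)=y\}.
\]
Thus $\D$ is $(k,s)$-simple exactly when any $s$ or fewer of its supports have a common element.

For a nonempty multiset $C$ of indices, let $\Maj_C$ be the following model. On input $x$, it runs $\M_i(x)$ for all $i\in C$ in parallel, and it returns a value as soon as more than half of $C$ have returned it. It fits $z$ exactly when more than half of $C$ lies in $S_z$. If $C$ is written in $b$ bits in a fixed code that is self-delimiting given $n_+$, then
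\begin{equation}\label{eqVote}
\K(\Maj_C)\le\K(k)+b+\OO(1).
\end{equation}

The next lemma chooses a cheap committee inside any set $W$ of candidates. When $W$ is dense, its members lie close together and many of them can be named cheaply. When $W$ is sparse, we can afford only a small committee, but few candidates remain to be eliminated.

\begin{lemma}\label{lemCommittee}
Let $n=2^\ell$ and let $q\ge1$ be an integer. To each nonempty $W\subseteq[n]$ one can assign a nonempty $C(W)\subseteq W$ so that:
\begin{enumerate}
\item given $n$, the set $C(W)$ has a self-delimiting code of at most $\ell+8q+1$ bits;
\item if $W_0\supseteq\dots\supseteq W_T$, and for each $i<T$ the set $W_i$ is nonempty and $W_{i+1}$ contains at most half of $C(W_i)$, then $T\le\ell+1+4n/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{scale} of $W$ is the integer $j\ge1$ with $n2^{-j}<|W|\le n2^{1-j}$. Put $r=\min\{|W|,\,2\lfloor q/j\rfloor+1\}$. Arrange $[n]$ on a circle. The gaps between cyclically consecutive members of $W$ sum to $n$. By averaging over the starting point, there are $r$ consecutive members whose $r-1$ gaps sum to at most $(r-1)n/|W|\le(r-1)2^j$. Let $C(W)$ consist of these members.

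Write the first member in $\ell$ bits, then $r$ in unary, and then each gap $g$ in a self-delimiting code of at most $2\log g+1$ bits. We have $r\le2q+1$. By concavity of the logarithm, the gaps take at most $(r-1)(2j+1)\le3j(r-1)\le6q$ bits. This proves (1).

For (2), a step with $C(W_i)=W_i$ at least halves the set, so there are at most $\ell+1$ such steps. Any other step taken at scale $j$ removes at least $\lfloor q/j\rfloor+1>q/j$ elements. At most $n2^{1-j}$ elements are present when scale $j$ is first reached. Hence the number of these other steps is at most $\sum_{j\ge1}n2^{1-j}j/q=4n/q$.
\end{proof}

We turn to the deceiving datasets. For $B\subseteq[n_-]$ and an integer $u\ge0$ with $2u<|B|$, let
\[
\D_{B,u}=\bigl\{(x,y)\in\{0,1\}^{n_-}\times\{0,1\}: x_i\ne y\text{ for at most $u$ indices } i\in B\bigr\}.
\]
The label is the nearly unanimous value of the features in $B$. Since $2u<|B|$, no input receives two labels.

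\begin{lemma}\label{lemData}
Let $s\ge2$, and let $B,B'\subseteq[n_-]$ have $t>su$ elements each.
\begin{enumerate}
\item $\D_{B,u}$ is $(k,s)$-simple.
\item If one model fits both $\D_{B,u}$ and $\D_{B',u}$, then $|B\cap B'|\ge2u+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $s$ points refute at most $su<t$ of the models $\pi_i$ with $i\in B$. This proves (1).

If $|B\cap B'|\le2u$, split $B\cap B'$ into parts $I_0$ and $I_1$ of size at most $u$. Let $x$ be $1$ on $B\setminus I_0$ and $0$ elsewhere. Its zeros in $B$ form $I_0$, and its ones in $B'$ form $I_1$. So $(x,1)\in\D_{B,u}$ and $(x,0)\in\D_{B',u}$, and no model fits both.
\end{proof}

We must now count how many models are needed to fit all the $\D_{B,u}$. Theorem~\ref{thmLovasz} alone accounts for $k-\OO(1)$ bits, and Theorem~\ref{thmFrankl} alone for $\Omega(u)$ bits. To obtain their sum we need the product of the two counts. A random restriction provides it.

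\begin{lemma}\label{lemColour}
Let $1\le r\le t\le n$. Suppose that the $t$-element subsets of $[n]$ are coloured with $\chi$ colours, and that any two subsets of the same colour share at least $r$ elements. Then $\chi\ge2^r(n/3-2t)$.
\end{lemma}

\begin{proof}
Let $R$ contain each element independently with probability $1/3$. Let $X$ be the number of colours that occur on $t$-element subsets of $R$. Theorem~\ref{thmLovasz} gives $X\ge|R|-2t$, an inequality that is trivial when $|R|<2t$. Hence $\E X\ge n/3-2t$.

For a fixed colour, the sets that contain a subset of that colour form a family as in Theorem~\ref{thmFrankl}. So the colour occurs in $R$ with probability at most $2^{-r}$. Hence $\E X\le\chi2^{-r}$.
\end{proof}

These lemmas yield the main theorem. For $s\ge2k$ we have $s-k\ge s/2$, so its two parts give \eqref{eqMain}.

\begin{theorem}\label{thmDepth}
There are constants $\alpha,\beta,\gamma>0$ such that:
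\begin{enumerate}
\item $\Delta(k,s)\ge k+\alpha N_k/s-\gamma$ for every $s\ge2$;
\item $\Delta(k,s)\le k+\beta N_k/(s-k)+\gamma$ for every $s>k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $\Delta(k,s)=k+d$ is finite. Put $n=n_-$, $t=n/8$ and $u=\lceil t/s\rceil-1$. Then $su<t$, and so $2u+1\le t$. By Lemma~\ref{lemData}(1), we can colour each $t$-element set $B\subseteq[n]$ by a model in $\HH_{k+d}$ that fits $\D_{B,u}$. Lemmas~\ref{lemData}(2) and~\ref{lemColour} give
\[
|\HH_{k+d}|\ge2^{2u+1}\,n/12.
\]
By Lemma~\ref{lemCount}(1),
\[
d+2\log(|d|+1)\ge2u-\OO(1).
\]
Since $u\ge0$, this forces $d\ge-\OO(1)$. Therefore $2\log(|d|+1)\le d+\OO(1)$, and $d\ge u-\OO(1)\ge n_-/(8s)-\OO(1)$.

(2) Let $\D$ be $(k,s)$-simple. Apply Lemma~\ref{lemCommittee} with $n=n_+$ and $q=\lceil4n/(s-k)\rceil$, and start from $W_0=[n]$. As long as $W_i$ is nonempty and $\Maj_{C(W_i)}$ fails on some $z\in\D$, put $W_{i+1}=W_i\cap S_z$. This set contains at most half of $C(W_i)$. Since $\ell+1\le k$, the process stops after $T\le k+(s-k)=s$ steps.

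The set $W_T$ is an intersection of at most $s$ supports, so it is nonempty. Hence the process stopped because $\Maj_{C(W_T)}$ fits $\D$. By \eqref{eqVote} and $\K(k)+\ell=k+c$, we get $\kappa(\D)\le k+8q+\OO(1)$.
\end{proof}

\subsection{Small samples and unpredictability}

When $s$ falls somewhat below $k$, bubbles become much deeper, although samples of two points already keep $\Delta$ finite. The global model can then also be unpredictable, in the spirit of \cite{Abrahao}: any one sample carries a negligible part of its information. The lower bound below uses the classical random construction of $s$-independent families \cite{Kleitman}.

\begin{theorem}\label{thmSmall}
If $2\le s\le k-4\log k$, then
\[
\Omega\bigl(N_k2^{-s}/s\bigr)\le\log\Delta(k,s)\le\OO\bigl(N_k2^{-s}\bigr).
\]
The lower bound is attained by a $(k,s)$-simple dataset $\D$ such that
\begin{equation}\label{eqUnpredictable}
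\K(\M\mid\D_a)\ge\kappa(\D)-\OO\bigl(\log^2\kappa(\D)\bigr)
\end{equation}
for every model $\M$ that fits $\D$ and every $\D_a\subseteq\D$ with $|\D_a|\le s$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemCount}(3), we have $n_-2^{-s}\ge k^2$.

\emph{Upper bound.} Let $\D$ be $(k,s)$-simple and start with $W=[n_+]$. Repeat the following at most $s-2$ times: if some support contains at most half of $W$, intersect $W$ with it. If at some stage there is no such support, then $\Maj_W$ fits $\D$, and $W$ can be written in $n_+$ bits.

Otherwise we end with $|W|\le n_+2^{2-s}$. Any two members of $\mathcal T=\{S_z\cap W:z\in\D\}$ intersect, because their intersection involves at most $s$ supports. Consider the model that stores $W$ and $\mathcal T$ and, on input $x$, runs $\M_i(x)$ for all $i\in W$. It outputs a value as soon as the indices that have returned this value include a whole member of $\mathcal T$. For $z=(x,y)\in\D$, this eventually happens for $y$. It cannot happen for another value, since that would exhibit a member of $\mathcal T$ disjoint from $S_z\cap W$. So the model fits $\D$.

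The family $\mathcal T$ can be written in $2^{|W|}$ bits. In both cases, therefore,
\begin{equation}\label{eqAllS}
\kappa(\D)\le\K(k)+n_++2^{n_+2^{2-s}}+\OO(1).
\end{equation}
The third term dominates, since $n_+2^{-s}\ge k^2$.

\emph{Lower bound.} Put $n=n_-$ and $L=2^{\lfloor n2^{-s}/s\rfloor-1}$, so that $L\ge2^{k-1}\ge s$. Call a list of $L$ strings in $\{0,1\}^n$ \emph{good} if every binary labelling of any $s$ of its entries agrees with some $\pi_i$. A uniformly random list fails to be good with probability at most
\[
(2L)^s(1-2^{-s})^n\le2^{n2^{-s}}e^{-n2^{-s}}<1.
\]
Fix the lexicographically first good list. Its entries are distinct because $s\ge2$. It is computable from $n$ and $s$, so it has complexity $\OO(\log k)$.

Each of the $2^L$ labellings of the list is a $(k,s)$-simple dataset, and no model fits two of them. Hence one of them, $\D$, has $\kappa(\D)\ge L$. A lookup table shows that $\kappa(\D)\le L+\OO(\log k)$.

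A sample $\D_a$ of at most $s$ points is determined by the list and by the positions and labels of its points. As $s\le k\le\log L+1$, we get $\K(\D_a)=\OO(\log^2L)$. Now \eqref{eqUnpredictable} follows from $\kappa(\D)\le\K(\M)\le\K(\D_a)+\K(\M\mid\D_a)+\OO(1)$.
\end{proof}

True randomness does not help against this dataset. Let $\PP$ be a probabilistic algorithm and let $\D_a$ be a sample as in the theorem. The probability that $\PP(\D_a)$ fits a given labelling of the list is a lower semicomputable semimeasure on labellings. This semimeasure has a description of $\K(\PP)+\OO(\log^2L)$ bits, and the labelling of $\D$ has complexity at least $\kappa(\D)-\OO(\log k)$. The coding theorem, in its uniform version, gives
\[
\Pr[\PP(\D_a)\text{ fits }\D]\le2^{-\kappa(\D)+\K(\PP)+\OO(\log^2\kappa(\D))}.
\]

For $s\ge k$, a bubble can be exponentially deep, but it cannot be unpredictable from every sample. The reason is the halving argument \cite{Barzdin,Littlestone}, used for sample compression as in \cite{Floyd}. We only need to observe that local simplicity is enough to run it.

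\begin{proposition}\label{propCompress}
There is a total computable learner $\PP^*$ with the following property. Every $(k,k)$-simple dataset $\D$ has a sample $\D_a$ of fewer than $k$ points such that $\PP^*(\D_a)$ fits $\D$.
\end{proposition}

\begin{proof}
For a dataset $E$, let $w(E)$ be the sum of $2^{-\K(\M)}$ over the models that fit $E$. This function is lower semicomputable. The model $\PP^*(E)$ returns the recorded labels on the inputs of $E$. On any other input $x$, it searches for $y$ with $w(E\cup\{(x,y)\})>2^{-|E|-1}$ and returns it.

Call $E$ \emph{light} if $w(E)\le2^{-|E|}$. For light $E$ there is at most one such $y$, since different labels are fitted by disjoint sets of models. The empty set is light. No $k$-point subset of $\D$ is light, since it is fitted by a member of $\HH_k$ and by other models as well.

Starting from the empty set, add points of $\D$ one at a time for as long as the set can be kept light. We stop at a light set $\D_a$ with $|\D_a|<k$. Every remaining $z\in\D$ has $w(\D_a\cup\{z\})>2^{-|\D_a|-1}$, so $\PP^*(\D_a)$ fits $\D$.
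\end{proof}

\subsection{The size of deceiving datasets}

The datasets $\D_{B,u}$ are enormous. To extract small ones, we show that a fixed model fails on a noticeable share of $\D_{B,u}$ for almost all $B$. The argument adapts the planting and second moment method of Mossel, Niles-Weed, Sun and Zadik \cite{Mossel}.

Define a distribution $\mu_B$ on $\D_{B,u}$ as follows. Choose $y\in\{0,1\}$ and a $u$-element set $I\subseteq B$ uniformly. Then choose $x$ uniformly subject to $x_i=y$ for all $i\in B\setminus I$.

\begin{lemma}\label{lemPlant}
Let $n=n_-$, $m\ge5$, $u\ge1$ and $2u<t\le n$. Suppose that $\xi=2et^2/(un)$ satisfies $\xi\le1/2$ and $\xi^u\le2^{-2m}$. Put $\theta=2^{-u-7}/\binom tu$. For a model $\M$, let $\mathcal B$ be the family of $t$-element sets $B\subseteq[n]$ such that $\M$ fails with $\mu_B$-probability less than $\theta$. Then $|\mathcal B|<2^{-m}\binom nt$.
\end{lemma}

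\begin{proof}
Suppose that $|\mathcal B|\ge2^{-m}\binom nt$. Identify each string in $\{0,1\}^n$ with the set of its ones, and let $x$ be uniform. Every $\mu_B$ is invariant under exchanging $0$ and $1$ in both inputs and labels. So we may assume that the set $A$ of inputs on which $\M$ does not return $1$ has $\Pr[x\in A]\ge1/2$.

Under $\mu_{B'}$, each pair $(y,I)$ has probability $1/(2\binom tu)$. Hence, for $B'\in\mathcal B$ and each $u$-element set $I\subseteq B'$, we have $\Pr[x\in A\mid B'\setminus I\subseteq x]\le2^{-u-6}$. Equivalently,
\begin{equation}\label{eqRare}
2^t\Pr[x\in A,\ B'\setminus I\subseteq x]\le2^{-6}.
\end{equation}

Let $B$ and $B'$ be uniform in $\mathcal B$, with $x,B,B'$ independent. The law of $x\cup B$ has density $g(v)=2^t\Pr[B'\subseteq v]$ with respect to the uniform distribution. Therefore $\Pr[g(x\cup B)<1/4]\le1/4$, and
\begin{equation}\label{eqPlant}
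\frac12\le\frac14+4\,\E\bigl[\mathbf 1_A(x)\,g(x\cup B)\bigr]=\frac14+4\,\E\,h(B,B'),
\end{equation}
where $h(B,B')=2^t\Pr_x[x\in A,\ B'\setminus B\subseteq x]$.

If $|B\cap B'|\le u$, choose a $u$-element set $I$ with $B\cap B'\subseteq I\subseteq B'$. Then \eqref{eqRare} gives $h(B,B')\le2^{-6}$. In all cases $h(B,B')\le2^{|B\cap B'|}$.

A uniformly random $t$-element set meets $B$ in exactly $j\ge1$ elements with probability at most $\binom tj(t/n)^j\le(et^2/(jn))^j$. For $B'$, this bound is multiplied by at most $2^m$. Thus
\[
\E\,h(B,B')\le2^{-6}+2^m\sum_{j>u}\xi^j\le2^{-6}+2^m\xi^u\le2^{-6}+2^{-m}.
\]
The right side of \eqref{eqPlant} is then at most $7/16$, a contradiction.
\end{proof}

The next theorem matches the resulting construction with the sparse majority votes familiar from boosting \cite{Freund}. For $m\le2^{k/2}$ it says that the smallest bubble has $s^{\Theta(m/k)}$ points.

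\begin{theorem}\label{thmSize}
If $s\ge k^2$ and $k\le m<\Delta(k,s)$, then
\[
\log\Size(k,s,m)=\Theta\!\left(\frac{m\log s}{\log(N_k/m)}\right).
\]
\end{theorem}

\begin{proof}
Put $\lambda=\log(N_k/m)$. Theorem~\ref{thmDepth}(2) gives $m=\OO(N_k/k^2)$, so $\log k\le\lambda\le k\le m$.

\emph{Lower bound.} Let $\D$ be $(k,s)$-simple with $\kappa(\D)>m$. Then $|\D|>s$. Put $\varepsilon=s^{-1/2}$ and start with $W=[n_+]$. While some support misses more than $\varepsilon|W|$ elements of $W$, intersect $W$ with it. After $s$ steps we would have $|W|\le2^ke^{-\sqrt s}<1$, which is impossible. So we reach a nonempty $W$ of which every support misses at most a fraction $\varepsilon$.

Draw a multiset $C$ of $r=\lfloor8\log|\D|/\log s\rfloor+1$ independent uniform members of $W$. A given support misses at least half of $C$ with probability at most
\[
2^r\varepsilon^{r/2}\le s^{-r/8}<1/|\D|.
\]
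Hence $\Maj_C$ fits $\D$ for some $C$.

Since $r\le9\log|\D|/\log s$, it suffices to prove $r=\Omega(m/\lambda)$. We may assume that $r<m$. Write $r$ in unary, followed by the position of $C$ among the at most $\binom{n_++r}{r}$ multisets of that size. This takes $r\log(N_k/r)+\OO(r)$ bits. As $\K(k)+\OO(1)\le m/2$, inequality \eqref{eqVote} gives
\[
m/2\le r\log(N_k/r)+\OO(r).
\]
With $v=m/r$, this reads $v/2\le\lambda+\log v+\OO(1)$. Hence $v=\OO(\lambda)$, as required.

\emph{Upper bound.} Recall that $|\HH_m|\le2^m$. Suppose first that $\log s\ge\lambda/8$. Take any $(k,s)$-simple dataset with $\kappa>m$, and for each model in $\HH_m$ keep one point on which it fails. This gives $\log\Size(k,s,m)\le m\le8m\log s/\lambda$.

Now suppose that $\log s<\lambda/8$. Put
\[
n=n_-=2^{\lambda-c}m,\qquad u=\lceil4m/\lambda\rceil,\qquad t=2su.
\]
Then $u\le5m/\lambda\le m$, and
\[
\xi=8es^2u/n\le8e\,2^{c-3\lambda/4}\le2^{-\lambda/2}.
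\]
It follows that $\xi\le1/2$ and $\xi^u\le2^{-2m}$. Also $t^2<un<tn$, so $t<n$. Lemma~\ref{lemPlant} therefore applies. By a union bound, there is a $t$-element set $B$ such that every model in $\HH_m$ fails with $\mu_B$-probability at least $\theta$.

Draw $\lceil m/\theta\rceil$ independent points from $\mu_B$. Some model in $\HH_m$ fits them all with probability at most $2^me^{-m}<1$. We thus obtain $\D\subseteq\D_{B,u}$ with $\kappa(\D)>m$, and $\D$ is $(k,s)$-simple by Lemma~\ref{lemData}(1). Finally, $\binom tu\le(2es)^u$ and $\log m\le\log\lambda+m/\lambda\le\log s+m/\lambda$. Hence
\[
\log|\D|\le\log m+u+u\log(2es)+8=\OO(m\log s/\lambda).\qedhere
\]
\end{proof}

\section{Discussion}\label{secDiscussion}

A simplicity bubble needs neither a split chosen by the adversary nor a dataset of Busy Beaver size. In all our examples, every sample is explained perfectly by a single input feature. The bubble arises because different samples need different features.

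\subsection{Certifying a complexity cage}

Complexity caging is stated in \cite{Abrahao} as a hypothesis about the total dataset. Our results give the sample size at which it can be inferred from local simplicity. They also show how often a learner confined to a cage can be deceived, even when the true model lies inside the cage.

\begin{corollary}\label{corCage}
There is a constant $d_0$ such that, for integers $d$ with $d_0\le d\le N_k/k$, both of the following quantities are $\Theta(N_k/d)$.
\begin{enumerate}
\item The least $s$ for which every $(k,s)$-simple dataset has a model of complexity at most $k+d$.
\item The optimal worst-case number of mistakes of a deterministic learner that proposes a model in $\HH_{k+d}$ before each new point, on sequences of points fitted by some model in $\HH_k$. The learner's memory and computing power are unrestricted.
\end{enumerate}
\end{corollary}

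\begin{proof}
By Theorem~\ref{thmDepth}(1), there are $s_0=\Omega(N_k/d)$ and a $(k,s_0)$-simple dataset $\D$ with $\kappa(\D)>k+d$. This gives the lower bound for (1). For (2), use the standard adversary \cite{Balcazar}: for $s_0$ rounds, present a point of $\D$ on which the proposed model fails. Some model in $\HH_k$ fits all the points presented.

The upper bound for (1) follows from Theorem~\ref{thmDepth}(2), since $k\le N_k/d$. For (2), apply Lemma~\ref{lemCommittee} with $n=n_+$. By \eqref{eqVote}, we can choose $q=\Omega(d)$ so that every $\Maj_{C(W)}$ lies in $\HH_{k+d}$. The learner proposes $\Maj_{C(W)}$, where $W$ is the intersection of the supports seen so far. Each mistake removes at least half of $C(W)$. So there are at most $k+4n_+/q=\OO(N_k/d)$ mistakes.
\end{proof}

The learner in this proof always fits the data it has seen, so each of its mistakes is a deception in the sense of Section~\ref{secDefinitions}. For a general finite class $\mathcal C$, the known comparison between the two quantities loses a factor $\ln|\mathcal C|$ \cite{Balcazar,Hanneke}. For levels of algorithmic complexity, they agree up to a constant factor.

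\subsection{Avoiding the bubble, and remaining questions}

Our results concern exact fit, and tolerating a few errors removes the bubble. Draw $s$ independent uniform points from a $(k,s)$-simple dataset. With probability at least $1-2^ke^{-k}$, they refute every model in $\HH_k$ that fails on more than a fraction $k/s$ of the dataset. So some $k$-bit model fits all but that fraction. This is Occam's razor \cite{Blumer}. Theorem~\ref{thmDepth} shows that fitting the remaining points can cost $\Theta(N_k/s)$ further bits.

Three matters remain open here. The bounds on $\log\Delta(k,s)$ in Theorem~\ref{thmSmall} differ by a factor of order $s$. For $k-4\log k<s\le(1+o(1))k$, Theorem~\ref{thmDepth} and inequality \eqref{eqAllS}, which holds for all $s\ge2$, do not determine the order of $\Delta(k,s)$. Finally, Theorem~\ref{thmSize} counts points, and our inputs have about $N_k$ bits each. We have not determined the smallest bubble when the lengths of the inputs are counted too.

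\end{document}
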